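# Mistakes versus Samples for Online Optimisation in Convexity Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex programming in countable convexity spaces when the learner knows the space but can access the measure only by sampling from convex sets. Suppose that a convex set of measure $2^{-m}$ consists of points that are each infeasible in at most $m$ rounds, and that the VC-dimension $v$ is at least $\log^7 m$ and at most $m^{o(1)}$. With $m^{O(v)}$ samples, $m^{1+o(1)}$ mistakes suffice. We construct spaces of Radon number at most three in which every learner with $2^{o(v/\log^5 m)}$ samples can be forced to make $m^{2-o(1)}$ mistakes. We also give a learner that matches this bound in the second-order term of the exponent: for $\log\log m\ll\log v\ll\sqrt{\log m}$ and any polynomial budget of at least $m^3$ samples, the optimal worst-case number of mistakes is $m^{2-(2+o(1))/\log_2 v}$.

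## 1 Introduction

We show how far the mistake bound of Gärtner and Missura [2014] for online convex programming can be combined with efficiency. In their game, a learner queries points of a convexity space and receives a convex cutting set after each infeasible query. It competes with a convex set of measure $2^{-L}$ whose points are each infeasible at most $M$ times. Their learner queries deep points of a multiplicative belief, and its mistake bound is linear in the *sum* $M+L$. They observe that, for constant VC-dimension, the belief can be sampled in polynomial time from an oracle that samples convex sets. A much cheaper strategy is to restart a halving algorithm about $2M$ times, but this pays for the *product* $ML$.

Can a learner achieve the sum with polynomially many samples when the VC-dimension grows? We prove that it cannot, even if the dimension is polylogarithmic, the Radon number is at most three, and all other computation is free. For $M=L=m$ and $\log^7m\le v\le m^{o(1)}$, the optimal bound falls from $m^{2-o(1)}$ to $m^{1+o(1)}$ only when the logarithm of the number of samples reaches $v$, up to polylogarithmic factors in $m$. Restarting is nevertheless not optimal. Polynomially many samples save a binomial coefficient, and the same coefficient appears in our lower bound.

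Section 2 gives the model and the hard space. Section 3 builds a small randomised counter, which Section 4 turns into a measure and an adversary. Section 5 gives the upper bounds, and Section 7 compares the two sides.

## 2 Convexity Spaces with a Sampling Oracle

A *convexity space* is a set $\mathcal X$ with a family $\mathcal C$ of subsets that contains $\emptyset$ and $\mathcal X$ and is closed under intersection [Kay and Womble, 1971]. Its *Radon number* is the least $r$ such that any $r$ points contain two disjoint subsets whose convex hulls meet. Throughout, $\mathcal X$ is countable, $\mu$ is a probability measure on it, $v\ge1$ is an integer bound on the VC-dimension of $\mathcal C$, and $[d]=\{1,\dots,d\}$.

In round $t$, the adversary fixes a feasible set $C_t^*\in\mathcal C$ and the learner queries $x_t\in\mathcal X$. If $x_t\notin C_t^*$, the learner makes a mistake and receives a convex *cut* $C_t\supseteq C_t^*$ with $x_t\notin C_t$. Let $m_T$ be the number of mistakes in $T$ rounds, let $M_T(x)=|\{t\le T: x\notin C_t^*\}|$, and put

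$$M_T^\epsilon=\min_{C\in\mathcal C,\ \mu(C)\ge\epsilon}\ \max_{x\in C}M_T(x),\qquad \epsilon=2^{-L}.$$

**Definition 1.** A *learner* is a randomised strategy that knows $\mathcal X,\mathcal C,M,L$ and has unlimited computation. It accesses $\mu$ through an oracle which, given any $C\in\mathcal C$, returns an independent sample from $\mu(\cdot\mid C)$ or reports that $\mu(C)=0$. It *achieves the bound $R$* if, for every $\mu$ and every adversary, with probability at least $1/2$ we have $m_T\le R$ for all $T$ with $M_T^\epsilon\le M$.

In particular, convex hulls and Radon points are free. We need one standard fact.

**Lemma 1.** *Every finite family of convex sets has a subfamily of at most $v$ members with the same intersection.*

*Proof.* Take a minimal such subfamily. For each member, choose a point that lies in all the other members but not in it. Intersections of members shatter these points. ∎

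The hard space has one parameter $d\ge1$.

**Definition 2.** A *letter* is a triple $\omega=(\phi,E,z)$, where $\phi:2^{[d]}\to2^{[d]}$ preserves unions and the empty set, $E\subseteq[d]$, and $z\in\mathbb N$. For a word $\tau$, let $\phi_\tau$ apply the maps of its letters in order. The points of $\mathcal X_d$ are the pairs $(\sigma,y)$ of a finite word and a set $y\subseteq[d]$. The convex sets are $\emptyset$ and the *cones*

$$[\sigma,y]=\{(\sigma\tau,y'):\ \tau\text{ a word},\ \phi_\tau(y)\subseteq y'\},$$

where either $\sigma$ is empty or $y$ contains the set $E$ of the last letter of $\sigma$.

**Lemma 2.** *$\mathcal X_d$ is a convexity space of VC-dimension at most $d+1$ and Radon number at most $3$. Any finite family of pairwise intersecting cones has a common point.*

*Proof.* Two cones are disjoint if neither word is a prefix of the other. Otherwise

$$[\sigma,y]\cap[\sigma\tau,y']=[\sigma\tau,\phi_\tau(y)\cup y'].$$

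This proves the last claim. It also gives closure under intersection, because each point lies in finitely many cones. The whole space is the cone with empty word and empty set.

Suppose $q\ge3$ points are shattered, and let the cone $C_i$ contain all of them except the $i$-th. These cones meet pairwise, so their words form a chain. If $C_1$ has the longest word $\sigma$, then $C_1\cap C_i=[\sigma,y_i]$ for $i\ge2$. No $C_i$ contains the intersection of the others, so each $y_i$ has an element in none of the other $y_{i'}$. Hence $q-1\le d$.

Among any three points, some two have words whose longest common prefix is a prefix of the third word. The hull of these two and the hull of the third are cones whose words are both prefixes of the third word. They therefore meet. ∎

If a finitely supported $\mu$ is known, this space is easy. The cones that hold more than half of a belief are finitely many and meet pairwise. Following Gärtner and Missura, query a common point, and halve the belief outside each cut. Each mistake multiplies the total belief by at most $3/4$, and the total stays at least $2^{-L-M}$. Thus $m_T\le2.5(M+L)$.

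## 3 Counting with Small Sketches

We will make the measure of an intersection of cuts decrease exponentially with an estimate of the number of those cuts. To keep the VC-dimension small, this estimate must be stored in a few bits that combine by union. It must also be very unlikely to fall when two estimates are merged.

Fix integers $p,k\ge1$, put $B=2^p$ and $K=kp$, and fix an integer $n\ge K$. Set

$$\delta=\frac1{K+1},\quad \rho=\frac1{1-\delta},\quad \theta=\frac{6n}{\delta},\quad \ell=(p+2)B,\quad b=\frac{8\ell\theta}{\delta}.$$

Note that $\rho^K<3$.

**Definition 3.** Let $h=ap+i\le K$ with $0\le i<p$. A *sketch of height $h$* has rows $j=0,\dots,a$, and row $j$ is a pair $(H_j,S_j)$ of subsets of $[(a+1)b]$. We identify a sketch with the disjoint union of these sets, whose elements we call *cells*. The *unit sketch* has height $0$ and $H_0=S_0=[2\theta]$.

A *random merge* of two sketches $s^1,s^2$ of height $h<K$ treats each row independently.

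1. $H_j'$ is the image of the disjoint union of $H_j^1$ and $H_j^2$ under a uniformly random function from two copies of $[(a+1)b]$ to $[b]$.
2. At each position, an independent fair coin selects $S_j^1$ or $S_j^2$. The position belongs to $S_j'$ if it belongs to the selected set.

If $i+1<p$, the result has rows $(H_j',S_j')$. If $i+1=p$, we *carry*: the result has rows $(Y_j,Y_j)$ for $0\le j\le a+1$, where

$$Y_j=H_j'\cup(b+S_{j-1}')$$

and missing rows are empty. The result has height $h+1$. Once its randomness is fixed, a merge preserves unions and the empty set.

Hashing counts small sets well, and subsampling counts large sets well. The cost below takes the smaller of the two estimates.

**Definition 4.** At height $h=ap+i$, write $\|U\|=\rho^h|U|/\theta$. Let $\psi(x)=(x-1)_+$ for $x<\ell$, and $\psi(x)=\infty$ for $x\ge\ell$. The *cost* of a sketch is

$$c(s)=\rho^h\sum_jB^jf_i(\|H_j\|,\|S_j\|),\qquad f_i(x,y)=\min\{\psi(x),\,2^i(y+i)\}.$$

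Cost is finite and monotone under inclusion. Empty sketches have cost $0$, and the unit sketch has cost $1$.

**Lemma 3.** *For any fixed sketches $s^1,s^2$ of height $h<K$, their random merge $s'$ satisfies $c(s')\ge\rho\,(c(s^1)+c(s^2))$ with probability at least $1-2^{-n}$.*

*Proof.* Fix a row. Let $(x^1,y^1)$ and $(x^2,y^2)$ be the normalised sizes of the inputs. Let $(x',y')$ be those of $(H',S')$, normalised at height $h+1$.

We first show that, except with probability $e^{-2n}$,

$$\psi(x')\ge\psi(x^1)+\psi(x^2).\tag{1}$$

This is trivial if $x^1+x^2\le1$. Otherwise $u=\min\{|H^1|+|H^2|,\ell\theta\}$ exceeds $\theta/3$. Hash $u$ of the cells one at a time. Each collides with an earlier one with conditional probability at most $u/b\le\delta/8$. For $w=\lceil\delta u\rceil\ge2n$, the probability of at least $w$ collisions is at most

$$\binom uw(\delta/8)^w\le(e/8)^w\le e^{-2n}.$$

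With fewer collisions, $|H'|\ge(1-\delta)u$, so $x'\ge\min\{x^1+x^2,\ell\}$. As $\psi$ is monotone and superadditive, (1) follows.

Next, $|S'|$ is a sum of independent indicators with mean $\xi=(|S^1|+|S^2|)/2$. Put $\tau=\delta\xi+\theta/3$, so that $\tau^2\ge4\delta\xi\theta/3$. If $\xi>0$, Chernoff's bound gives $P[|S'|\le\xi-\tau]\le e^{-\tau^2/(2\xi)}\le e^{-4n}$. Outside this event, and trivially if $\xi=0$, we have $y'\ge(y^1+y^2)/2-1$. Equivalently,

$$2^{i+1}(y'+i+1)\ge2^i(y^1+i)+2^i(y^2+i).\tag{2}$$

There are at most $k$ rows, and $2ke^{-2n}\le2^{-n}$. So with the required probability, (1) and (2) hold in every row, and they give

$$f_{i+1}(x',y')\ge f_i(x^1,y^1)+f_i(x^2,y^2).$$

It remains to show that carrying does not reduce cost. We have $f_p(x,y)\le(x-1)_++B(y-1)_+$. For $x<\ell$ this is immediate. For $x\ge\ell$ it follows from $B(y+p)\le B(y-1)_++(p+1)B$ and $(p+1)B\le\ell-1$. Since $\|Y_j\|=x_j'+y_{j-1}'$,

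$$\sum_jB^jf_p(x_j',y_j')\le\sum_jB^j\big[(x_j'-1)_++(y_{j-1}'-1)_+\big]\le\sum_jB^j(\|Y_j\|-1)_+.$$

Finally, $(x-1)_+\le f_0(x,x)$. ∎

A single item, however, rarely reaches a high row.

**Lemma 4.** *Merge the unit sketch successively with $K$ empty sketches, on prescribed sides and with independent randomness. The result has a cell in some row of index at least $j$ with probability at most $2\theta\binom kjB^{-j}$.*

*Proof.* Let $Y_j^{(a)}$ be the common value of the two sets in row $j$ at height $ap$. Hashing does not increase size, and subsampling halves expected size. Hence

$$\mathbb E|Y_j^{(a+1)}|\le\mathbb E|Y_j^{(a)}|+\mathbb E|Y_{j-1}^{(a)}|/B,$$

and induction gives $\mathbb E|Y_j^{(k)}|\le2\theta\binom kjB^{-j}$. A non-empty row stays non-empty. Row $j$ can first become non-empty only if row $j-1$ already was. Thus the non-empty rows form an initial segment, and Markov's inequality for row $j$ finishes the proof. ∎

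## 4 Hiding the Best Environment

We now prove the lower bound. Each new cut will increase the cost, so it removes almost all of the measure of any convex set that the learner can find. Yet one point of moderate cost lies in all cuts except the few that reach a high row. Which cuts these are depends on merges that the learner has not yet seen.

**Theorem 1.** *There is an absolute constant $A$ with the following property. Let $p,k,Q\ge1$ and $1\le j\le k$ be integers, and put $B=2^p$, $K=kp$ and $T=B^k$. Suppose that*

$$v\ge AK^5B(K+\log_2Q),\qquad M\ge v\binom kjB^{k-j},\qquad L\ge v^2B^j.$$

*Then some space $\mathcal X_d$ with $d+1\le v$ has the following property. For every learner with at most $Q$ oracle calls, there are a finitely supported $\mu$ and a fixed sequence of feasible sets with $M_T^\epsilon\le M$ on which $m_T=T$ with probability at least $3/4$.*

*Proof.* Use Section 3 with $n=2K+5+\lceil\log_2Q\rceil$, and let $d=2K(k+1)^2b$. Since $(k+1)^2(p+2)=O(K^2)$, we have $d=O(K^5Bn)$. For large $A$, this gives $d+1\le v$ and $16\theta\le v$.

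**The random instance.** A *block of height $h$* is an interval $\{q2^h+1,\dots,(q+1)2^h\}\subseteq[T]$. Give each block of positive height an independent random merge, to be applied to the sketches of its two halves.

Let $\mathcal I_t$ be the set of maximal blocks inside $[t]$. There are at most $K$ of them, and we call the last one $I_t$. A *state at time $t$* assigns to each block of $\mathcal I_t$ a sketch of its height. We encode states as subsets of $[d]$ by a fixed injection of the cells, and ignore unused elements. Let $c_t(y)$ be the total cost of a state, with $c_0=0$, and let $\lambda_t(y)$ be the cost of its sketch for $I_t$.

To pass from time $t-1$ to time $t$, append a sketch for $\{t\}$ and perform the merges of the blocks that end at $t$, in order of height. Let $\phi_t$ be this map when the appended sketch is empty. Let $E_t$ be the result when the old state is empty and the appended sketch is the unit sketch. Draw $z_t$ independently and uniformly from $[2^n]$.

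The letters $\omega_t=(\phi_t,E_t,z_t)$ are independent. Write $\pi_t=\omega_1\cdots\omega_t$ and $\phi_{u,t}=\phi_t\circ\dots\circ\phi_{u+1}$. In round $t$, both the feasible set and the cut are

$$C_t=[\pi_t,E_t].$$

The *atoms* are the points $(\pi_t,y)$ with $0\le t\le T$ for which $t=0$ or $\lambda_t(y)\ge1$. Give such an atom the weight

$$\nu(\pi_t,y)=2^{-\Lambda c_t(y)},\qquad\Lambda=(d+n)/\delta,$$

and let $\mu=\nu/\nu(\mathcal X_d)$. Note that $\nu(\mathcal X_d)\le2^{d+K+1}$.

**A good environment exists.** Let $y^*$ be the state at time $T$ that consists of all cells in the rows below $j$. Its row $0$ is full, so $x^*=(\pi_T,y^*)$ is an atom. Using $f_0(x,y)\le y$,

$$c_T(y^*)\le18B^{j-1}(k+1)b/\theta=O(K^2B^j).$$

Therefore $\log_2(1/\mu(x^*))=O(K^3dB^j)$, which is at most $L$ for large $A$.

The state $\phi_{t,T}(E_t)$ is distributed as in Lemma 4, and $x^*\in C_t$ exactly when this state is contained in $y^*$. So the expected number of cuts that miss $x^*$ is at most $2\theta\binom kjB^{k-j}$. With probability at least $7/8$, their number is at most $16\theta\binom kjB^{k-j}\le M$. Every cut that contains $x^*$ contains its convex hull. In that event, $M_T^\epsilon\le M$.

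**An ideal game.** Let $\nu_t$ be the restriction of $\nu$ to words of length at most $t$. It depends only on $\pi_t$. In the *ideal game*, calls made between rounds $t$ and $t+1$ are answered using $\nu_t$, and every query is declared a mistake. Everything the learner does up to and including its choice of $x_{t+1}$ is then independent of $\omega_{t+1},\dots,\omega_T$. As $x_{t+1}\in C_{t+1}$ requires guessing $z_{t+1}$, this has probability at most $2^{-n}$.

For a call on $C$ after round $t$, the real and ideal answers have total variation distance

$$\Delta=1-\nu_t(C)/\nu(C),$$

where $\Delta=0$ if $\nu(C)=0$.

Let $G_t$ be the event that $c_w(\phi_{u,w}(E_u))\ge1$ for all $1\le u\le w\le t$. It depends only on $\pi_t$. By Lemma 3, applied to the $K$ merges above each of the $T$ unit sketches, $G_T$ fails with probability at most $TK2^{-n}$.

*Claim. Condition on the history of the ideal game at a call after round $t$, including $\pi_t$. If $G_t$ holds, then $\mathbb E\Delta\le2T2^{-n}$.*

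We may assume $C=[\sigma,y]$. If $\sigma$ is not a prefix of $\pi_t$, then $\nu(C)>0$ requires $\sigma$ to begin with $\pi_{t+1}$. This has probability at most $2^{-n}$. So suppose $\sigma=\pi_u$ with $u\le t$. Put $y_w=\phi_{u,w}(y)$ for $w\ge u$, and let $\gamma=c_t(y_t)$.

First, $C$ contains an atom of cost $\gamma$ whose word has length at most $t$. If $u=0$, then $\gamma=0$ and $(\pi_0,y)$ is such an atom. Otherwise let $w$ be the last element of the block of $\mathcal I_t$ that contains $u$. That block is $I_w$, and $\mathcal I_w\subseteq\mathcal I_t$. The definition of a cone gives $y\supseteq E_u$, so $G_t$ gives $\lambda_w(y_w)\ge1$. The steps from $w$ to $t$ leave the sketches for $\mathcal I_w$ unchanged and add only empty sketches. Hence $(\pi_w,y_w)$ is an atom of cost $\gamma$.

Second, consider the merges after time $t$, applied to the sketches that arise from $y_t$. Each is independent of its inputs. With probability at least $1-T2^{-n}$, all of them satisfy the inequality of Lemma 3. Assume that they do. Then $c_w(y_w)$ is non-decreasing for $w\ge t$.

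Fix $w>t$ and write $c_{w-1}(y_{w-1})=\alpha+\alpha'$, where $\alpha'$ is the cost of the blocks absorbed into $I_w$. Every absorbed block passes through at least one merge, so $\lambda_w(y_w)\ge\rho\alpha'$. An atom $(\pi_w,y')\in C$ has $y'\supseteq y_w$ and $\lambda_w(y')\ge1$. Consequently

$$c_w(y')\ge\alpha+\max\{1,\rho\alpha'\}\ge\alpha+\delta+(1-\delta)\rho\alpha'=\alpha+\alpha'+\delta\ge\gamma+\delta.$$

There are at most $T2^d$ atoms with words longer than $t$, so $\Delta\le T2^d2^{-\Lambda\delta}=T2^{-n}$. This proves the claim.

**Comparing the games.** Couple the real and ideal answers optimally at each call, for as long as the games agree. The probability that they differ within $T$ rounds is at most

$$(TK+T+2QT)2^{-n}\le4QT^2\,2^{-n}\le1/8.$$

If they agree, all $T$ queries are mistakes. So with probability at least $3/4$ over the instance and the play, both $m_T=T$ and $M_T^\epsilon\le M$ hold. Averaging fixes the required instance. ∎

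## 5 Learning with Disjoint Sets of Cuts

Both of our learners play in *phases*, each of which halves a list of convex sets. We use the $\varepsilon$-net theorem in the following form [Haussler and Welzl, 1987, Blumer et al., 1989]. For any probability measure on $\mathcal X$, with probability at least $1-\eta$, a sample of size $O(v+\log(1/\eta))$ meets every convex set of measure greater than $1/2$.

**Lemma 5.** *Given convex sets $F_1,\dots,F_q$ and $0<\eta\le1/2$, a learner can play a phase with at most $qs$ calls and $v\ln(qs)+1$ mistakes, where $s=O(v+\log(q/\eta))$. Except with probability $\eta$, if the phase ends then the intersection $D$ of its cuts satisfies $\mu(F_i\cap D)\le\mu(F_i)/2$ for all $i$.*

*Proof.* Draw $s$ samples from each $F_i$ of positive measure, and let $Y$ be the set of all samples.

Some $x\in Y$ lies in every convex set that misses fewer than $|Y|/v$ points of $Y$. Otherwise finitely many such sets have an intersection disjoint from $Y$. By Lemma 1, so do at most $v$ of them, which is impossible.

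Query $x$ until it is cut, delete from $Y$ the points outside the cut, and repeat. Each mistake removes at least a $1/v$ fraction of $Y$. The phase ends when $Y$ is empty. Then $D$ is a convex set that misses all the samples, and the $\varepsilon$-net theorem applies to each $\mu(\cdot\mid F_i)$. ∎

Let $D_t$ be the result of phase $t$, and write $D(Z)=\bigcap_{t\in Z}D_t$. As long as $M_T^\epsilon\le M$, the set $W=\{x:M_T(x)\le M\}$ satisfies

$$\mu(W)\ge2^{-L},\quad\text{and each }x\in W\text{ misses at most }M\text{ of the sets }D_t.\tag{3}$$

We bound mistakes by planning a sequence of phases whose completion would contradict (3). For $P$ phases we take $\eta=1/(2P)$, and we assume below that all phases succeed. A learner that completes its plan continues arbitrarily, without further calls.

For example, restarting consists of $2M+1$ runs that each halve one region $\lceil L\rceil+2$ times. Every point of $W$ would survive more than half of the runs, contradicting (3). With many more samples, we can instead follow all intersections at once.

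**Theorem 2.** *Let $M=L=m$ be sufficiently large and $v\le\sqrt m$. In every countable space of VC-dimension at most $v$, some learner achieves $O(v^2m\log m)$ mistakes with $m^{O(v)}$ calls.*

*Proof.* Plan $3m$ phases, and submit to phase $t$ all sets $D(Z)$ with $Z\subseteq[t-1]$. By Lemma 1, at most $(3m+1)^v$ distinct sets $D(Z)$ ever arise. By induction, $\mu(D(Z))\le2^{-|Z|}$. After the last phase, each point of $W$ would lie in some $D(Z)$ with $|Z|\ge2m$. This gives $\mu(W)\le(3m+1)^v2^{-2m}<2^{-m}$, contradicting (3). Lemma 5 bounds the calls and mistakes. ∎

The next learner follows only a few intersections. It mixes runs that use all phases in a short period with runs that use a few phases in each of many periods. Lemma 1 keeps these runs from obstructing each other.

**Theorem 3.** *Let $k\ge1$, $0\le j\le k$ and $B\ge2kv$ be integers, and put $P=B^k$. Suppose that*

$$6M\le\binom kjB^{k-j},\qquad4L+8\le B^j.$$

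*In every countable space of VC-dimension at most $v$, some learner achieves $O(vP\log P)$ mistakes with $O(2^kP(v+\log P))$ calls.*

*Proof.* For $0\le i\le h\le k$, put $N(h,i)=\binom hiB^{h-i}$, and put $N(h,i)=0$ for other $i$. We construct a routine $\mathsf A(h,i)$ that receives $N(h,i)$ convex sets $F_a$, which we call *threads*. It lasts $B^h$ phases and submits at most $\binom hi$ sets to each. It returns pairwise disjoint sets $Z_a$ of at most $v$ of its phases, together with *gains* $g_a\in[0,B^i]$, such that

$$\mu(F_a\cap D(Z_a))\le2^{-g_a}\mu(F_a),\qquad\sum_ag_a\ge\Big(1-\frac{hv}B\Big)\binom hiB^h.\tag{4}$$

A routine without threads does nothing. The routine $\mathsf A(0,0)$ submits its one thread to one phase and returns that phase with gain $1$.

For $h\ge1$, we have $N(h,i)=B\,N(h-1,i)+N(h-1,i-1)$. Accordingly, split the threads into $B$ groups of $N(h-1,i)$ *short* threads and one group of $N(h-1,i-1)$ *long* threads. Divide the phases into $B$ consecutive periods of length $B^{h-1}$.

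In each period, run two routines on the same phases: $\mathsf A(h-1,i)$ on that period's short group, and $\mathsf A(h-1,i-1)$ on the current sets of the long threads. Together they submit at most $\binom hi$ sets to each phase. At the end of the period, every short thread in the group accepts its result. A long thread accepts its result unless it shares a phase with the result of a short thread. On accepting, a thread intersects its current set with the returned phases and adds the returned gain to its total.

The accepted sets of phases are pairwise disjoint, and each thread gains at most $B^i$ in total. At the end, use Lemma 1 to reduce each thread's set of phases to at most $v$ members without changing its intersection. The first part of (4) follows.

In one period, the short threads use at most $vN(h-1,i)$ phases. Each of these phases causes at most one rejection, because the results of the long threads are disjoint. The gain lost in the period is therefore at most

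$$vN(h-1,i)B^{i-1}\le v\binom hiB^{h-2}.$$

By induction and Pascal's rule, the total accepted gain is at least

$$B\left[\Big(1-\frac{(h-1)v}B\Big)\binom hiB^{h-1}-v\binom hiB^{h-2}\right],$$

which is the second part of (4).

Now run $\mathsf A(k,j)$ with every thread equal to $\mathcal X$, and suppose it finishes. The average gain is at least $B^j/2$, and no gain exceeds $B^j$. So the number $N$ of threads with gain at least $B^j/4$ satisfies $N\ge N(k,j)/3\ge2M$.

Each of these $N$ threads has $\mu(D(Z_a))\le2^{-L-2}$. The sets $Z_a$ are disjoint, so each point of $W$ lies in at least $N-M\ge N/2$ of the sets $D(Z_a)$. Hence $\mu(W)\le2^{-L-1}$, contradicting (3). Lemma 5 with $q\le2^k$ bounds the calls and mistakes. ∎

## 6 Related Work

The game, the comparison with $\epsilon$-environments, and the sampling oracle are due to Gärtner and Missura [2014]. Lemma 1 and the choice of query in Lemma 5 are finite versions of the argument behind their Theorem 1. Additive bounds for search with errors go back at least to Rivest et al. [1980] and Littlestone and Warmuth [1994]. For the dual problem of learning a member of an intersection-closed class from labelled points, Auer and Cesa-Bianchi [1998] obtain a bound that is additive in the number of noisy labels.

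The closest lower bounds concern other oracles. Hazan and Koren [2016] show that learning with $N$ experts can require time about $\sqrt N$ despite an optimisation oracle. Attias et al. [2025] prove mistake bounds exponential in the Littlestone dimension when the class is accessible only through empirical risk minimisation. Attias et al. [2026] trade regret against consistency queries, and obtain $\sqrt T$-type regret with a number of queries exponential in the VC-dimension, in the same spirit as Theorem 2. Hiding future rounds behind random labels is a standard device in this literature. In Theorem 1, however, the whole space is known, and the main difficulty is to keep its VC-dimension much smaller than both $M$ and $L$.

Counting distinct items by hashing and subsampling goes back to Flajolet and Martin [1985], and merging summaries along a tree to Munro and Paterson [1980]. Our two alternatives per row were suggested by the covering of Lipschitz functions of Kolmogorov and Tikhomirov [1959]. Cohen et al. [2024] show that union-composable cardinality sketches are determined by small pools of items, and use this to attack them. The few cuts that reach high rows play a similar role here.

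To our knowledge, no separation between $M+L$ and $ML$ was known for this sampling model, nor a learner with the guarantee of Theorem 3.

## 7 Conclusion

Theorems 1 and 3 describe the same law. About $B^k$ mistakes correspond to $L\approx B^j$ and $M\approx\binom kjB^{k-j}$, up to powers of $v$. For polynomial budgets, $B$ equals $v$ up to polylogarithmic factors in both theorems.

To state the consequence, let $R(v,m,Q)$ be the least bound that is achievable with $Q$ calls in every countable space of VC-dimension at most $v$, when $M=L=m$.

**Corollary 1.** *Let $m\to\infty$ and $v=m^{o(1)}$.*

1. *If $\log(mQ)=o(v/\log^5m)$, then $R(v,m,Q)\ge m^{2-o(1)}$, already in spaces of Radon number at most $3$.*
2. *If $\log Q\ge A'v\log m$ for a suitable absolute constant $A'$, then $R(v,m,Q)\le m^{1+o(1)}$.*
3. *If $\log\log m=o(\log v)$, $\log v=o(\sqrt{\log m})$ and $m^3\le Q\le2^{v^{o(1)}}$, then*
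$$R(v,m,Q)=m^{\,2-(2+o(1))/\log_2v}.$$

*Proof.* Part 2 is Theorem 2.

For the lower bounds, let $B=2^p$ be the largest power of two with $v\ge A(2\log_2m)^5B\log_2(m^2Q)$. In part 1 we have $p\to\infty$, and in part 3 we have $p=(1-o(1))\log_2v$. Put

$$j=\lfloor\log_B(m/v^2)\rfloor,\qquad j'=\lfloor\log_B(m^{1-2/p}/v)\rfloor,\qquad k=j+j'.$$

For large $m$, both $j$ and $j'$ are positive. Also $kp\le2\log_2m$ and $\binom kj\le2^k\le m^{2/p}$. So Theorem 1 applies, and since $B\le v$ it gives

$$R(v,m,Q)\ge B^k\ge m^{2-2/p}/v^5.$$

For the upper bound in part 3, take $B=4v\lceil\log_2m\rceil$ and $j=\lceil\log_B(4m+8)\rceil$. Let $j'$ be least with $\binom{2j'}{j'}B^{j'}\ge6m$. For large $m$ we have $1\le j'\le j\le\log_2m$, so Theorem 3 applies with $k=j+j'$. Minimality and $\binom{2i}i\ge4^i/(2i+1)$ give $(4B)^{j'-1}<3Bm$. Together with $B^j\le12Bm$, this yields

$$B^k\le36B^3m^{2-2/\log_2(4B)}.$$

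As $2^k=m^{o(1)}$, the learner makes at most $m^{2+o(1)}$ calls.

In the range of part 3, $\log B=(1+o(1))\log v$ and $v^{O(1)}=m^{o(1/\log v)}$. The two bounds therefore agree as stated. ∎

The lower bound uses purpose-built spaces of at least polylogarithmic VC-dimension. It makes no claim about constant dimension or Euclidean convexity. The upper bounds count oracle calls rather than running time. The precise trade-off for budgets between $2^{v^{o(1)}}$ and $m^{O(v)}$ remains open.
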